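\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nsw}{\mathrm{NSW}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mm}{\mathcal{R}^\star}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\term}[1]{\mathtt{Term}~(\mathtt{#1})}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Minimax Regret of Multi-Agent\\ Nash Social Welfare Optimization}
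\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash social welfare (NSW) maximization in stochastic bandits with $N$ agents, $K$ arms and $T$ rounds.
\citet{zhang2024noregret} obtained $\otil(K^{2/N}T^{1-1/N})$ regret for this problem, showed that the exponent of $T$ is optimal, and asked for the optimal dependence on $K$ and $N$.
We settle this question.
For all $N\ge2$ and $2\le K\le T$, the minimax regret is
\[
\Theta\left(\frac{\min\{N,\log K\}}{\min\{N,\log T\}}\cdot K^{\frac1N}T^{\frac{N-1}{N}}\right),
\]
with universal constants and no hidden logarithms.
We also find the leading constant: as $N$ and $T$ tend to infinity, at any relative speed and uniformly in $K$, the minimax regret is $(1+o(1))\max_{1\le m\le N}T^{1-m/N}(K^{m/N}-1)$.
In particular, two agents cost $\Theta(\sqrt{KT})$, and $\order(T\log K/\log T)$ regret is achievable however many agents there are, whereas the earlier algorithm has linear regret once $N\ge\log T$.
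Our algorithm maximizes an optimistic NSW after giving every agent a small bonus that depends on the geometric mean of the arm probabilities.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-agent bandit problem, each pull of one of $K$ arms produces a utility for each of $N$ agents.
The agents may disagree about the arms, so a fair learner looks for a good distribution over arms.
A standard way to score a distribution is its Nash social welfare (NSW), the geometric mean of the agents' expected utilities \citep{nash1950,kaneko1979}.

\citet{zhang2024noregret} introduced regret minimization for this objective, and to our knowledge their bounds are still the best known.
In stochastic environments, they prove that an Upper Confidence Bound (UCB) algorithm has regret $\otil(K^{2/N}T^{1-1/N}+K)$.
They also prove a lower bound of $\Omega((\frac{\log K}{N})^3K^{1/N}T^{1-1/N})$ for $N\ge\log K$ and large $T$, and they pose the dependence on $K$ and $N$ as an open problem.
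The gap matters for both small and large populations.
With two agents, their upper bound is $\otil(K\sqrt T)$, against $\Theta(\sqrt{KT})$ for a single agent.
With $N\ge\log T$ agents, their upper bound is linear in $T$ while their lower bound decays with $N$, so it was unknown whether a large population can be served with sublinear regret at all.

We show that in every regime the minimax regret is governed by the quantity
\begin{equation}\label{eq:Psi}
\Psi=\Psi(N,K,T)=\max_{m\in\{1,\dots,N\}}T^{1-\frac mN}\left(K^{\frac mN}-1\right).
\end{equation}
Writing $H=\min\{N,2+\log T\}$ and $C$ for a universal constant, our contributions are as follows.
\begin{itemize}
\item (Section~\ref{sec:upper}) We give an algorithm that solves one concave program per round and has regret at most $(1+C\frac{\log^2H}{H})\Psi$.
Its new ingredient is a hedging bonus, which protects agents whose utilities are too small to be learned in $T$ rounds.

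\item (Section~\ref{sec:lower}) We prove that every algorithm has worst-case regret at least $(1+C\frac{\log^2H}{H})^{-1}\Psi$.
We also show that the algorithm of \citet{zhang2024noregret} has regret $\Omega(K^{1/N}T^{1-1/N})$ for every $N$, so no analysis of that algorithm can give our upper bound.

\item (Section~\ref{sec:rates}) We deduce that the minimax regret has the following three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
$2\le N\le\log K$ & $\log K\le N\le\log T$ & $N\ge\log T$\\ \hline
$\Theta\big(K^{1/N}T^{1-1/N}\big)$ & $\Theta\big(\frac{\log K}{N}\,T^{1-1/N}\big)$ & $\Theta\big(\frac{\log K}{\log T}\,T\big)$
\end{tabular}
\end{center}
For fixed $K$, its supremum over all population sizes is $(1+o(1))\frac{T\log K}{e\log T}$.
\end{itemize}

\subsection{Related Work}

The closest work is that of \citet{zhang2024noregret}.
We use their model, their observation that confidence widths should shrink with the mean utility, and their hard instance, which is the case $m=1$ of the family in Section~\ref{sec:lower}.
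They also treat adversarial environments, which we do not consider.
Earlier, \citet{hossain2021} and \citet{jones2023} obtained $\sqrt T$-regret for the product of the utilities, which is Lipschitz, unlike the geometric mean.
\citet{wang2026} extend that product objective to multi-objective bandits, and \citet{pardeshi2026} study online resource allocation under Lipschitz welfare functions.

A separate line of work applies NSW or power means across the \emph{rounds} of a single-agent problem \citep{barman2023,sarkar2026}.
Nearly tight rates are known there, but they concern a different notion of regret.

Several of our tools are standard.
Removing logarithmic factors through widths tuned to $T/K$ and a peeling argument is the idea behind MOSS \citep{audibert2009}; see \citet{menard2017} for a version with KL confidence bounds.
Lemma~\ref{lem:maximal} is a Chernoff-type maximal inequality of the kind used by \citet{garivier2011}.
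The optimality condition in Lemma~\ref{lem:kkt} is a perturbed form of that of \citet{eisenberg1959}.
Our bonus is related to the log-barrier, which \citet{zhang2024noregret} use under full information, and to inverse gap weighting \citep{abe1999,foster2020}.
The difference is that our bonus sits inside each agent's utility, so its strength adapts to the fraction of agents who need it.

\section{Preliminaries}\label{sec:pre}

\paragraph{General Notation.}
Let $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and let $\Delta_K$ be the set of distributions on $[K]$.
Logarithms are natural.
The $i$-th row and $n$-th column of a matrix $M$ are $M_{i,:}$ and $M_{:,n}$, and $\one$ is the all-one vector.
For $z\in\R^N$ we use the \emph{normalized} norm $\|z\|=(\frac1N\sum_nz_n^2)^{1/2}$.
The constant $C$ may change from line to line.
It is universal, as are the constants in $\order(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and we make no attempt to keep these constants small.

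\paragraph{Nash Social Welfare (NSW).}
For $x\in[0,\infty)^N$, let $\nsw(x)=\prod_{n=1}^Nx_n^{1/N}$.
This function is concave, and it is nondecreasing in each coordinate.

\paragraph{Problem Setup.}
We assume throughout that $N\ge2$ and $2\le K\le T$, and that the learner knows these numbers.
An environment is an arbitrary distribution on $[0,1]^{K\times N}$.
Its mean is denoted by $u$, and $u_1,\dots,u_T$ are independent draws from it.
In round $t$, the learner chooses $p_t\in\Delta_K$ based on the past, draws $i_t\sim p_t$, and sees only the row $u_{t,i_t,:}$.
With $p^\star\in\argmax_{p\in\Delta_K}\nsw(u^\top p)$, the regret is
\[
\Reg=\E\left[\sum_{t=1}^T\Big(\nsw(u^\top p^\star)-\nsw(u^\top p_t)\Big)\right].
\]
The minimax regret $\mm=\mm(N,K,T)$ is the infimum over algorithms of the supremum of $\Reg$ over environments.

\paragraph{The Rate Function.}
We write
\[
\eps=\frac KT,\qquad H=\min\{N,2+\log T\}\ge 2,\qquad
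\psi(s)=\max_{m\in[N]}s^{\frac mN}\left(1-K^{-\frac mN}\right)\quad(0<s\le1),
\]
so that $\Psi=T\psi(\eps)$.
To interpret $\psi$, suppose that $m$ agents have mean utility $s$ on one unknown arm and $0$ on the rest, while all other agents always receive $1$.
Then the uniform distribution loses exactly $s^{m/N}(1-K^{-m/N})$ per round.

\section{Stochastic Environments with Bandit Feedback}\label{sec:sto}

\subsection{Upper Bound: UCB with a Hedging Bonus}\label{sec:upper}

\begin{algorithm}[t]
\caption{Hedged UCB for $N$-agent $K$-armed NSW maximization}\label{alg:main}
\begin{algorithmic}
\STATE If $T<H^{16}K$, play the uniform distribution in every round. Otherwise proceed as follows.
\STATE Parameters: $\sigma=H^8\eps$, \ $\theta=H^{12}\eps$, \ $\tau=1-1/H$.
\STATE Widths: $B_0=1$ and $B_k=\eps^{-1/4}k^{-3/4}$ for $k\ge1$.
\STATE Hedging bonus: $h(p)=\theta\prod_{i=1}^K(Kp_i)^{\tau/K}$.
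\FOR{$t=1,\dots,T$}
\STATE Let $k_{t,i}$ be the number of pulls of arm $i$ before round $t$, and let $\bar u_{t,i,n}$ be the average utility of agent $n$ over these pulls ($0$ if there are none).
\STATE For all $i\in[K]$ and $n\in[N]$, set
$U_{t,i,n}=\max\big\{\sigma,\ \min\big\{1,(\sqrt{\bar u_{t,i,n}}+B_{k_{t,i}})^2\big\}\big\}$.
\STATE Compute $p_t\in\argmax_{p\in\Delta_K}\nsw\big(U_t^\top p+h(p)\one\big)$.
\STATE Draw $i_t\sim p_t$ and observe $u_{t,i_t,:}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps an optimistic utility matrix $U_t$, with widths added on the square-root scale.
Before maximizing NSW, it raises every agent's utility by the same amount $h(p)\in[0,\theta]$, which is largest at the uniform distribution and zero on the boundary of the simplex.
An agent with utility well above $\theta$ is hardly affected.
An agent with almost no estimated utility behaves as if she wanted the learner to spread probability over all arms.
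The exponents in $h$ sum to $\tau<1$, so $h$ is concave, and hence so is the objective.

\begin{theorem}\label{thm:upper}
In every environment, Algorithm~\ref{alg:main} guarantees $\Reg\le\big(1+C\frac{\log^2H}{H}\big)\Psi$.
\end{theorem}

We outline the argument here and give the full proof in Appendix~\ref{app:upper}.
The usual analysis of UCB bounds the regret of a round by the optimistic welfare of $p_t$ minus its true welfare.
If one agent always receives $0$ and the others always receive $1$, this difference is of order $\eps^{1/N}$, which can be far larger than $\psi(\eps)$.
We start from the following comparison instead.

\begin{lemma}\label{lem:shift}
Let $x,x^\star\in[0,\infty)^N$ and $R>0$ satisfy $x^\star\le Rx$ coordinatewise, $\nsw(x)\le\nsw(x^\star)$ and $\nsw(x^\star)>0$. Then for every $c\ge0$,
\[
\nsw(x^\star)-\nsw(x)\le\nsw(x^\star+cR\one)-\nsw(x+c\one).
\]
\end{lemma}
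\begin{proof}
Since $0<x_n^\star\le Rx_n$, we have $\frac{x_n}{x_n^\star}\ge\frac{x_n+c}{x_n^\star+cR}$ for each $n$.
Hence $q=\frac{\nsw(x)}{\nsw(x^\star)}$ satisfies $\frac{\nsw(x+c\one)}{\nsw(x^\star+cR\one)}\le q\le1$, and
\[
(1-q)\nsw(x^\star)\le(1-q)\nsw(x^\star+cR\one)\le\nsw(x^\star+cR\one)-\nsw(x+c\one).\qedhere
\]
\end{proof}

Fix a round, write $p=p_t$ and $U=U_t$, and define
\begin{equation}\label{eq:notation}
x=u^\top p,\quad x^\star=u^\top p^\star,\quad b=h(p),\quad c=\frac{\tau b}{K},\quad y=U^\top p+b\one,\quad W=\nsw(y).
\end{equation}
We will see that $p$ has full support, so $x^\star\le Rx$ for $R=\sum_ip_i^\star/p_i$.
When the optimal welfare is positive, Lemma~\ref{lem:shift} bounds the regret of the round by
\begin{equation}\label{eq:decomp}
\underbrace{\nsw(x^\star+cR\one)-W}_{\term{1}}
+\underbrace{W-\nsw(x+b\one)}_{\term{2}}
+\underbrace{\nsw(x+b\one)-\nsw(x+c\one)}_{\term{3}}.
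\end{equation}
The bonus is chosen so that $\inner{\nabla h(p),p^\star}=cR$.
Because of this identity, first-order optimality of $p$ makes $\term{1}$ nonpositive whenever $U\ge u$, however large $R$ is.
$\term{2}$ is nonpositive whenever $U\le u$.
These two terms therefore measure only estimation error, and on average they contribute $\order(\psi(\eps)/H)$.
The error enters through averages over the agents, so no union bound over agents is needed.

The main term is $\term{3}$, which involves no statistics.
As a function of $x\in[0,1]^N$, it is maximized at a vertex of the cube.
At a vertex with $m$ zeros it is about $b^{m/N}(1-K^{-m/N})\le\psi(\theta)$.
Finally, $\psi$ varies so slowly that replacing $\theta=H^{12}\eps$ by $\eps$ costs only a factor $1+\order(\log^2H/H)$.

\subsection{Lower Bound}\label{sec:lower}

The next theorem shows that Theorem~\ref{thm:upper} is optimal, including its leading constant as $H\to\infty$.

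\begin{theorem}\label{thm:lower}
For every algorithm, some environment forces $\Reg\ge\big(1+C\frac{\log^2H}{H}\big)^{-1}\Psi$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
In the hard instance of \citet{zhang2024noregret}, one agent is rarely rewarded, and only by one hidden arm.
We make two changes.
First, we replace this agent by $m$ agents who share the same realized utility, which raises their weight in the welfare without revealing more to the learner.\footnote{The model allows the entries of $u_t$ to be dependent. If $N\le\log(T/K)$, the best choice is $m=1$ and the entries are independent.}
Second, we use the exact likelihood of seeing no reward in place of Pinsker's inequality.
The same instances show that the earlier algorithm is suboptimal.

\begin{proposition}\label{prop:ucb}
Algorithm~1 of \citet{zhang2024noregret}, with any tie-breaking rule, has $\Reg\ge\frac1{64}K^{1/N}T^{1-1/N}$ in some environment.
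In particular, its worst-case regret is $\Omega(T)$ when $N\ge\log T$.
\end{proposition}

\subsection{The Minimax Regret}\label{sec:rates}

Combining the two theorems and evaluating $\Psi$ gives the following; see Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:main}
Let $N\ge2$ and $2\le K\le T$.
\begin{enumerate}
\item[(a)] $\displaystyle\mm=\Theta\left(\frac{\min\{N,\log K\}}{\min\{N,\log T\}}\cdot K^{\frac1N}T^{\frac{N-1}N}\right)$.
\item[(b)] $\mm/\Psi\to1$ as $\min\{N,T\}\to\infty$, uniformly in $K$. If $N\le\log(T/K)$, then $\Psi=(K^{1/N}-1)T^{1-1/N}$.
\item[(c)] For fixed $K$ and $T\to\infty$, $\ \sup_{N\ge2}\mm(N,K,T)=(1+o(1))\dfrac{T\log K}{e\log T}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

We have determined the minimax regret of stochastic NSW bandits up to a universal constant, and up to a factor $1+o(1)$ when $N$ and $T$ are large.
Asymptotically, the hardest environments are those in which a group of agents is rewarded too rarely for its preferences to be learned, and an optimal learner hedges on that group's behalf.

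Three questions remain.
The first is the leading constant for a fixed number of agents.
The second is whether very large populations become easier when the agents' realized utilities are independent.
The third is whether Lemma~\ref{lem:shift}, which relies on the multiplicative form of NSW, has a useful analogue for other welfare functions.

\appendix

\section{Omitted Details in Section~\ref{sec:sto}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove two lemmas for the main case $T\ge H^{16}K$, in which
\[
\sigma\le\theta\le H^{-4},\qquad\theta\ge 4/T,\qquad 1/2\le\tau<1.
\]
The first lemma is deterministic and concerns a single round.
It uses the notation of Eq.~\eqref{eq:notation}, together with $J=\frac1N\sum_n1/y_n$.
The AM--GM inequality gives $b\le\theta$, and thus $\max\{\sigma,b\}\le y_n\le2$ for all $n$.

\begin{lemma}\label{lem:kkt}
The distribution $p$ has full support, so $b>0$. Moreover:
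\begin{enumerate}
\item[(a)] $\frac1N\sum_{n}\frac{U_{i,n}+c/p_i}{y_n}\le1$ for every $i\in[K]$;
\item[(b)] $J\le2/\theta$ and $b\ge T^{-H}$;
\item[(c)] $WJ\le4\theta^{\frac1N-1}$;
\item[(d)] for every $i\in[K]$ and $z\in[0,\infty)^N$,
\[
\frac WN\sum_n\frac{\sqrt{U_{i,n}}\,z_n}{y_n}\le2\sigma^{\frac1N-\frac12}\|z\|
\qquad\text{and}\qquad
\frac WN\sum_n\frac{z_n^2}{y_n}\le2\sigma^{\frac1N-1}\|z\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some $p_i$ is zero, so that $h(p)=0$.
The distribution $p'=(1-s)p+\frac sK\one$ satisfies $h(p')\ge\theta s^\tau$ and $U^\top p'\ge U^\top p-s\one$.
Since $\tau<1$, for small $s>0$ every coordinate of $U^\top p'+h(p')\one$ exceeds the corresponding coordinate of $y$.
This contradicts the optimality of $p$.

(a) We have $\partial_ih(p)=\frac{\tau b}{Kp_i}=c/p_i$, so the left side of (a) is the $i$-th partial derivative $g_i$ of the logarithm of the objective.
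At a maximizer with full support, all $g_i$ are equal.
Their common value is
\[
\sum_ip_ig_i=\frac1N\sum_n\frac{\inner{p,U_{:,n}}+\tau b}{y_n}\le1.
\]

(b) Part (a) gives $cJ/p_i\le1$, that is, $Kp_i\ge\tau bJ$ for all $i$.
Substituting this into the definition of $h$ yields
\[
b\ge\theta(\tau bJ)^\tau.
\]
Since $y_n\ge b$, we have $\tau bJ\le1$.
Hence $b\ge\theta\tau bJ$, and so $J\le2/\theta$.
Since $y_n\le2$, we also have $\tau J\ge1/4$.
Hence $b\ge\theta b^\tau/4$, and so $b\ge(\theta/4)^H\ge T^{-H}$.

(c) All coordinates of $y$ are at most $2$, so $W\le2y_n^{1/N}$ for each $n$.
By Jensen's inequality and (b),
\[
WJ\le\frac2N\sum_n(1/y_n)^{1-\frac1N}\le2J^{1-\frac1N}\le4\theta^{\frac1N-1}.
\]

(d) From $W\le2y_n^{1/N}$, $y_n\ge\sigma$ and $N\ge2$, we get $W/\sqrt{y_n}\le2\sigma^{\frac1N-\frac12}$ and $W/y_n\le2\sigma^{\frac1N-1}$.
The second claim is now immediate.
The first follows because $\frac1N\sum_n\sqrt{U_{i,n}/y_n}\,z_n\le\|z\|$, by the Cauchy--Schwarz inequality and (a).
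\end{proof}

We turn to the estimation errors.
Without changing the law of the interaction, we may assume that each arm $i$ has an infinite i.i.d.\ sequence of utility vectors, whose $k$-th element is revealed at the $k$-th pull of that arm.
Let $\bar u^{(k)}_{i,n}$ be the average utility of agent $n$ over the first $k$ of these vectors, with $\bar u^{(0)}_{i,n}=0$.
Define
\[
Z_{i,n}=\sup_{k\ge0}\Big(\sqrt{u_{i,n}}-\sqrt{\bar u^{(k)}_{i,n}}-B_k\Big)^+,
\qquad
D^{(k)}_{i,n}=\Big(\sqrt{\bar u^{(k)}_{i,n}}+B_k-\sqrt{u_{i,n}}\Big)^+,
\]
and let $D_{t,i,n}=D_{i,n}^{(k_{t,i})}$.
Then for all $t,i,n$,
\begin{align}
(u_{i,n}-U_{t,i,n})^+&\le2\sqrt{U_{t,i,n}}\,Z_{i,n}+Z_{i,n}^2,\label{eq:under}\\
(U_{t,i,n}-u_{i,n})^+&\le\sigma+2\sqrt{U_{t,i,n}}\,D_{t,i,n}.\label{eq:over}
\end{align}
To check these, drop the indices.
Since $\sqrt U\ge\min\{1,\sqrt{\bar u}+B\}$ and $u\le 1$, we have $\sqrt u\le\sqrt U+Z$, which gives Eq.~\eqref{eq:under}.
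Eq.~\eqref{eq:over} is clear if $U=\sigma$.
Otherwise $\sqrt U\le\sqrt{\bar u}+B$, and so $(U-u)^+\le2\sqrt U(\sqrt U-\sqrt u)^+\le2\sqrt UD$.

\begin{lemma}\label{lem:errors}
We have $\E\|Z_{i,:}\|^2\le160\eps$ for every $i\in[K]$, and
\[
\E\left[\sum_{t=1}^T\sum_{i=1}^Kp_{t,i}\|D_{t,i,:}\|\right]\le11\sqrt{KT}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $n$.
The term $k=0$ in $Z_{i,n}$ vanishes.
Split the remaining indices into blocks $r\le k<2r$ for $r\in\{1,2,4,\dots\}$.
On each block $B_k\ge B_{2r}$, so Lemma~\ref{lem:maximal} gives, for $z>0$,
\[
\Pr[Z_{i,n}>z]\le\sum_re^{-r(z+B_{2r})^2}\le\sum_re^{-rz^2}e^{-rB_{2r}^2}.
\]
Here $rB_{2r}^2=(8\eps r)^{-1/2}$.
As $e^{-v}\le24/v^4$ for $v>0$, we have $e^{-rB_{2r}^2}\le\min\{1,(40\eps r)^2\}$.
Integrating the tail bound against $2z\,dz$ yields
\[
\E Z_{i,n}^2\le\sum_r\min\left\{\frac1r,\,(40\eps)^2r\right\}\le160\eps,
\]
where we split the sum at $r=1/(40\eps)$ into two geometric series.
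Averaging over $n$ proves the first claim.

For the second claim, let $T_i=k_{T+1,i}$, so that $\sum_iT_i=T$.
Since $D_t$ is determined before $i_t\sim p_t$ is drawn, the quantity to be bounded equals
\[
\E\sum_{t=1}^T\|D_{t,i_t,:}\|=\E\sum_{i=1}^K\sum_{k=0}^{T_i-1}\|D^{(k)}_{i,:}\|.
\]
The terms with $k=0$ contribute at most $K\le\sqrt{KT}$.
For $k\ge1$, let $Y^{(k)}_{i,n}=\big(\sqrt{\bar u_{i,n}^{(k)}}-\sqrt{u_{i,n}}\big)^+$, so that $\|D^{(k)}_{i,:}\|\le B_k+\|Y^{(k)}_{i,:}\|$.
By concavity, the widths contribute at most
\[
\sum_i4\eps^{-1/4}T_i^{1/4}\le4K\eps^{-1/4}(T/K)^{1/4}=4\sqrt{KT}.
\]
Lemma~\ref{lem:maximal} gives $\E(Y_{i,n}^{(k)})^2\le1/k$ and $\E(Y_{i,n}^{(k)})^4\le2/k^2$.
By Jensen's inequality, $\E\|Y^{(k)}_{i,:}\|\le k^{-1/2}$ and $\E\|Y^{(k)}_{i,:}\|^4\le2/k^2$.
Let $k_0=\lceil1/\eps\rceil\le2/\eps$.
For $k>k_0$ we use the inequality $v\le\sqrt\eps+\eps^{-3/2}v^4$, valid for all $v\ge0$, to obtain
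\[
\E\sum_i\sum_{k=1}^{T_i-1}\|Y^{(k)}_{i,:}\|
\le K\sum_{k=1}^{k_0}\frac1{\sqrt k}+T\sqrt\eps+K\eps^{-3/2}\sum_{k>k_0}\frac2{k^2}
\le(2\sqrt2+1+2)\sqrt{KT}.
\]
The three contributions add up to at most $11\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $T<H^{16}K$.
Any algorithm has $\Reg\le T=(1+\frac1{K-1})T\psi(1)$.
Since $T\ge e^{H-2}$, we have $\frac1{K-1}\le\frac2K\le2H^{16}e^{2-H}=\order(1/H)$.
Lemma~\ref{lem:stable} with $s=\eps$ and $s'=1$ now gives the theorem.

Now let $T\ge H^{16}K$.
We may assume that $\nsw(x^\star)>0$, since otherwise the regret is zero.
In each round, $R=\sum_ip_i^\star/p_i$ is finite by Lemma~\ref{lem:kkt}, and $p^\star\le Rp$ implies $x^\star\le Rx$.
So Eq.~\eqref{eq:decomp} bounds the regret of the round, and we treat its three terms in turn.

\emph{Bounding $\term{1}$.}
By the AM--GM inequality and then Lemma~\ref{lem:kkt}(a),
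\begin{align*}
\nsw(x^\star+cR\one)
&\le\frac WN\sum_n\frac{x_n^\star+cR}{y_n}
=\sum_ip_i^\star\,\frac WN\sum_n\frac{u_{i,n}+c/p_i}{y_n}\\
&\le W+\sum_ip_i^\star\,\frac WN\sum_n\frac{(u_{i,n}-U_{i,n})^+}{y_n}.
\end{align*}
Eq.~\eqref{eq:under} and Lemma~\ref{lem:kkt}(d) therefore give
\[
\term{1}\le\sum_ip_i^\star\left(4\sigma^{\frac1N-\frac12}\|Z_{i,:}\|+2\sigma^{\frac1N-1}\|Z_{i,:}\|^2\right).
\]
The vector $p^\star$ is deterministic, $\eps/\sigma=H^{-8}$ and $H\ge2$.
By Lemma~\ref{lem:errors}, in every round
\begin{equation}\label{eq:t1}
\E[\term{1}]\le\sigma^{\frac1N}\left(4\sqrt{160}\,H^{-4}+320H^{-8}\right)\le18\,\theta^{\frac1N}H^{-2}.
\end{equation}

\emph{Bounding $\term{2}$.}
Let $\delta_n=\big(1-\frac{x_n+b}{y_n}\big)^+$ and $\bar\delta=\frac1N\sum_n\delta_n$.
Then $\term{2}\le W\big(1-\prod_n(1-\delta_n)^{1/N}\big)$.
We claim that
\begin{equation}\label{eq:product}
1-\prod_n(1-\delta_n)^{1/N}\le H^2\bar\delta.
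\end{equation}
If $H=N$, this holds because the left side is at most $\max_n\delta_n\le N\bar\delta$.
Otherwise $H=2+\log T$.
For $v\in(0,1]$, the inequality $v\log\frac1v\le1-v$ rearranges to $\log\frac1v\le(1-v)(1+\log\frac1v)$.
We apply it to $v=1-\delta_n$, which is at least $b/2\ge T^{-H}/2$ by Lemma~\ref{lem:kkt}(b).
This gives
\[
\log\frac1{1-\delta_n}\le(2+H\log T)\delta_n\le H^2\delta_n.
\]
Averaging over $n$ and using $1-e^{-a}\le a$ proves Eq.~\eqref{eq:product}.

Next, $\delta_n\le\sum_ip_i(U_{i,n}-u_{i,n})^+/y_n$.
By Eq.~\eqref{eq:over} and Lemma~\ref{lem:kkt}(c),(d), in round $t$ we have
\[
\term{2}\le H^2W\bar\delta\le H^2\left(4\sigma\theta^{\frac1N-1}+4\sigma^{\frac1N-\frac12}\sum_ip_{t,i}\|D_{t,i,:}\|\right).
\]
We sum over $t$ and apply Lemma~\ref{lem:errors}.
Since $\sqrt{KT}=T\sqrt\eps$ and $\sigma/\theta=\sqrt{\eps/\sigma}=H^{-4}$,
\begin{equation}\label{eq:t2}
\E\sum_{t=1}^T\term{2}\le48\,T\theta^{\frac1N}H^{-2}.
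\end{equation}

\emph{Bounding $\term{3}$.}
By Lemma~\ref{lem:vertex}, then Lemma~\ref{lem:perturb} with $\eta=1/H$, and $b\le\theta$,
\begin{equation}\label{eq:t3}
\term{3}\le b+\max_{m\in[N]}b^{\frac mN}\left(1-(K/\tau)^{-\frac mN}\right)\le\theta+\left(1+\frac2H\right)\psi(\theta).
\end{equation}

\emph{Combining the terms.}
Since $\theta\le H^{-4}$ and $N\ge2$, we have $\theta\le\theta^{1/N}\sqrt\theta\le\theta^{1/N}H^{-2}$.
Eqs.~\eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} thus give
\[
\frac{\Reg}T\le\left(1+\frac2H\right)\psi(\theta)+67\,\theta^{\frac1N}H^{-2}.
\]
As $H\le N$, we have $\theta^{1/N}\le N^{12/N}\eps^{1/N}\le e^{12/e}\eps^{1/N}$.
By Lemma~\ref{lem:order}, $\eps^{1/N}\le9H\psi(\eps)$, so the last term is $\order(\psi(\eps)/H)$.
By Lemma~\ref{lem:stable}, $\psi(\theta)\le(1+C\frac{\log^2H}{H})\psi(\eps)$.
Since $\Psi=T\psi(\eps)$, the theorem follows.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

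Both proofs use the following environments.
Fix $m\in[N]$ and $\eta\in(0,\frac14]$, and let $\alpha=m/N$ and $\xi=\eta\eps$.
Agents $m+1,\dots,N$ always receive $1$.
In environment $j\in[K]$, agents $1,\dots,m$ receive one common Bernoulli$(\xi)$ utility from arm $j$ and receive $0$ from all other arms.
In environment $0$, they always receive $0$.
We write $\E_j$ and $\Reg_j$ for the expectation and the regret in environment $j$.

In environment $j\in[K]$, the regret of round $t$ is $\xi^\alpha(1-p_{t,j}^\alpha)\ge0$.
Consider the event that agents $1,\dots,m$ have received only zeros before round $t$.
On this event, the law of the history and of $p_t$ in environment $j$ has density $\pi_{t,j}=(1-\xi)^{k_{t,j}}$ with respect to the law in environment $0$, where $k_{t,j}$ again counts the earlier pulls of arm $j$.
Discarding the complementary event gives
\begin{equation}\label{eq:change}
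\frac1K\sum_{j=1}^K\Reg_j\ge\frac{\xi^\alpha}K\,\E_0\left[\sum_{t=1}^T\sum_{j=1}^K\pi_{t,j}(1-p_{t,j}^\alpha)\right].
\end{equation}
Moreover, on every history,
\begin{equation}\label{eq:mass}
\sum_j(1-\pi_{t,j})\le\xi\sum_jk_{t,j}\le\xi T=\eta K.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P_t=\sum_j\pi_{t,j}$.
By Eq.~\eqref{eq:mass}, $P_t\ge(1-\eta)K\ge1$.
Jensen's inequality and $\sum_j\pi_{t,j}p_{t,j}\le1$ give $\sum_j\pi_{t,j}p_{t,j}^\alpha\le P_t^{1-\alpha}$.
Therefore
\begin{align*}
\sum_j\pi_{t,j}(1-p_{t,j}^\alpha)\ge P_t(1-P_t^{-\alpha})
&\ge(1-\eta)K\left(1-((1-\eta)K)^{-\alpha}\right)\\
&\ge(1-\eta)(1-2\eta)K(1-K^{-\alpha}),
\end{align*}
where the last step is Lemma~\ref{lem:perturb}.
Substituting into Eq.~\eqref{eq:change} and choosing the best $m$, we find an environment with
\[
\Reg\ge(1-\eta)(1-2\eta)\,T\psi(\eta\eps).
\]
To finish, take $\eta=\frac1{2H}$ and apply Lemma~\ref{lem:stable} with $s=\eta\eps$ and $s'=\eps$.
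\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ucb}]
That algorithm first pulls each arm the same number of times, using point masses.
It then plays a maximizer of $\nsw(\widehat u_t^\top p)$, where
\[
\widehat u_{t,i,n}=\bar u_{t,i,n}+4\sqrt{\frac{\bar u_{t,i,n}L}{k_{t,i}}}+\frac{8L}{k_{t,i}},\qquad L=\log(NKT^2).
\]
Take $m=1$ and $\eta=1/16$.
In environment $0$, $\bar u_{t,i,n}$ does not depend on $i$ after the initial phase.
So within each column, the entries of $\widehat u_t$ are positive and strictly decreasing in $k_{t,i}$, and $p_t$ is supported on the least-pulled arms.

Split time into consecutive blocks of $K$ rounds.
After the initial phase, each block pulls every arm once, and in its $s$-th round $p_t$ has at least $s-1$ zero coordinates.
The latter also holds during the initial phase.
Hence the number of pairs $(t,j)$ with $p_{t,j}=0$ is at least $\lfloor T/K\rfloor\frac{K(K-1)}2\ge\frac{TK}8$.
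Keeping only these pairs in Eq.~\eqref{eq:change} and using Eq.~\eqref{eq:mass},
\[
\frac1K\sum_j\Reg_j\ge\frac{\xi^{1/N}}K\left(\frac{TK}8-\frac{TK}{16}\right)=\frac T{16}\left(\frac\eps{16}\right)^{\frac1N}\ge\frac{T\eps^{1/N}}{64}.\qedhere
\]
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:rates}}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) The ratio $\log^2H/H$ is bounded, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mm=\Theta(\Psi)$.
Now apply Lemma~\ref{lem:order}.

(b) The first claim holds because $H$ does not depend on $K$ and tends to infinity with $\min\{N,T\}$.
If $N\le\log(1/\eps)$, then Eq.~\eqref{eq:derivative} below shows that $\eps^\alpha(1-K^{-\alpha})$ is nonincreasing for $\alpha\ge1/N$.
So $m=1$ attains the maximum in Eq.~\eqref{eq:Psi}.

(c) For $\alpha>0$,
\[
\alpha T^{-\alpha}\log K\le\eps^\alpha(1-K^{-\alpha})\le\alpha\eps^\alpha\log K\le\frac{\log K}{e\log(T/K)}.
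\]
Thus $\Psi\le(1+o(1))\frac{T\log K}{e\log T}$ uniformly in $N$.
The matching lower bound on $\Psi$ holds for $N=\lceil\log T\rceil$, by taking $m=1$.
By (b), $\mm=(1+o(1))\Psi$ uniformly over $N\ge\sqrt{\log T}$.
For smaller $N$, part (a) gives $\mm=\order(\sqrt K\,Te^{-\sqrt{\log T}})=o(T/\log T)$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:maximal}
Let $X_1,X_2,\dots\in[0,1]$ be i.i.d.\ with mean $\mu$, and let $\bar X_k$ be the average of the first $k$.
For either choice of sign, every integer $r\ge1$ and every $z>0$,
\[
\Pr\left[\exists k\ge r:\ \pm\big(\sqrt{\bar X_k}-\sqrt\mu\big)>z\right]\le e^{-rz^2}.
\]
\end{lemma}
\begin{proof}
The probability is zero if $\mu=0$, or if the sign is negative and $z\ge\sqrt\mu$.
Otherwise let $a=(\sqrt\mu\pm z)^2$ and $\lambda=\frac12\log(a/\mu)$.
By convexity, $\E e^{\lambda X_1}\le1+\mu(e^\lambda-1)$.
Hence $M_k=\exp\big(k\lambda\bar X_k-k\mu(e^\lambda-1)\big)$ is a nonnegative supermartingale with $M_0=1$.
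If the event occurs at index $k$, then $\lambda\bar X_k\ge\lambda a$.
Since $\lambda\ge1-e^{-\lambda}=1-\sqrt{\mu/a}$, it follows that
\[
\log M_k\ge k(\lambda a-\sqrt{a\mu}+\mu)\ge k(a-2\sqrt{a\mu}+\mu)=kz^2\ge rz^2.
\]
Ville's inequality, $\Pr[\sup_kM_k\ge v]\le1/v$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:vertex}
For $0<c\le b\le1$ and $x\in[0,1]^N$,
\[
\nsw(x+b\one)-\nsw(x+c\one)\le b+\max_{m\in[N]}\big(b^{m/N}-c^{m/N}\big).
\]
\end{lemma}
\begin{proof}
As a function of one coordinate $v$, the left side has the form $A_1(v+b)^{1/N}-A_2(v+c)^{1/N}$ with $A_1,A_2>0$.
Its derivative has the sign of $A_1-A_2\big(\frac{v+b}{v+c}\big)^{1-1/N}$, which is nondecreasing in $v$.
So the maximum over $v\in[0,1]$ is attained at an endpoint, and it suffices to consider $x\in\{0,1\}^N$.
If a fraction $\alpha$ of the coordinates are zero, the left side equals
\[
b^\alpha(1+b)^{1-\alpha}-c^\alpha(1+c)^{1-\alpha}\le b^\alpha(1+b)-c^\alpha\le b+(b^\alpha-c^\alpha).
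\]
For $\alpha=0$ the last bracket vanishes, and otherwise $\alpha=m/N$ with $m\in[N]$.
\end{proof}

\begin{lemma}\label{lem:perturb}
For $K\ge2$, $\alpha>0$ and $\eta\in[0,\frac12]$,
\[
1-\Big(\frac K{1-\eta}\Big)^{-\alpha}\le(1+2\eta)(1-K^{-\alpha}),
\qquad
1-((1-\eta)K)^{-\alpha}\ge(1-2\eta)(1-K^{-\alpha}).
\]
\end{lemma}
\begin{proof}
By convexity, $\log\frac1{1-\eta}\le2\eta\log2\le2\eta\log K$.
The function $f(v)=1-e^{-\alpha v}$ is increasing and concave, with $f(0)=0$.
So the first left side is at most $f((1+2\eta)\log K)\le(1+2\eta)f(\log K)$, and the second is at least $f((1-2\eta)\log K)\ge(1-2\eta)f(\log K)$.
\end{proof}

For the last two lemmas, write $\phi_s(\alpha)=s^\alpha(1-K^{-\alpha})$, so that $\psi(s)=\max_{m\in[N]}\phi_s(m/N)$.
Note that
\begin{equation}\label{eq:derivative}
\frac{d}{d\alpha}\log\phi_s(\alpha)=-\log\frac1s+\frac{\log K}{K^\alpha-1}\le-\log\frac1s+\frac1\alpha.
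\end{equation}

\begin{lemma}\label{lem:order}
Let $\rho=\frac{\min\{N,\log K\}}{\min\{N,\log T\}}\,\eps^{1/N}$.
Then $\rho/6\le\psi(\eps)\le2\rho$.
In particular, $\eps^{1/N}\le9H\psi(\eps)$.
\end{lemma}
\begin{proof}
Let $\kappa=\log K$ and $\ell=\log T$, so that $\kappa\le\ell$ and $\eps=e^{-(\ell-\kappa)}$.
We use $\psi(\eps)\le\eps^{1/N}$ and the bounds $\frac12\min\{1,v\}\le1-e^{-v}\le v$ for $v\ge0$.

\emph{Case $N\le\ell$.}
Here $\rho=\eps^{1/N}\min\{1,\kappa/N\}$, and $\phi_\eps(1/N)\ge\rho/2$.
If $\kappa>N/2$, then $\psi(\eps)\le\eps^{1/N}\le2\rho$.
Otherwise $\ell-\kappa\ge N/2$, and $\phi_\eps(m/N)\le\eps^{1/N}\frac\kappa N\,me^{-(m-1)/2}\le2\rho$ for all $m$.

\emph{Case $N>\ell$.}
Here $\rho=\eps^{1/N}\kappa/\ell$ and $1/e\le\eps^{1/N}\le1$.
If $\kappa>\ell/2$, then $\psi(\eps)\le\eps^{1/N}\le2\rho$.
Otherwise $\phi_\eps(\alpha)\le\alpha\kappa e^{-\alpha\ell/2}\le\frac{2\kappa}{e\ell}\le2\rho$ for all $\alpha>0$.
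For the lower bound, suppose that $\ell\ge1$ and take $m=\lfloor N/\ell\rfloor\in[N]$.
Then $\alpha=m/N\in[\frac1{2\ell},\frac1\ell]$ and $\phi_\eps(\alpha)\ge\alpha\kappa T^{-\alpha}\ge\frac\kappa{2e\ell}\ge\rho/6$.
If $\ell<1$, then $T=K=2$, $\rho=1$ and $\psi(\eps)=1/2$.

The final claim follows from $\rho\ge\eps^{1/N}(\log2)/H$.
\end{proof}

\begin{lemma}\label{lem:stable}
If $0<s\le\eps$ and $s\le s'\le\min\{1,H^{16}s\}$, then $\psi(s')\le\big(1+C\frac{\log^2H}H\big)\psi(s)$.
\end{lemma}
\begin{proof}
We always have $\phi_{s'}(\alpha)\le H^{16\alpha}\phi_s(\alpha)$, and hence $\psi(s')\le H^{16}\psi(s)$.
This proves the lemma for $H$ in any bounded range $[2,H_0]$, so we may assume that $H$ exceeds a large universal constant.
Let $\alpha_0=\frac1N\lceil4N\log H/H\rceil$.
Since $N\ge H$,
\[
\frac{4\log H}H\le\alpha_0\le\frac{5\log H}H\le1.
\]
We claim that $\phi_{s'}(\alpha)\le(1-1/H)^{-1}\phi_{s'}(\alpha_0)$ for all $\alpha\ge\alpha_0$.
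If $\log K\ge H/4$, this holds because $\phi_{s'}(\alpha)\le(s')^{\alpha_0}$ and $K^{-\alpha_0}\le1/H$.
If $\log K<H/4$, then $s'\le H^{16}K/T$ and $\log T\ge H-2$ give
\[
\log\frac1{s'}\ge H-2-\frac H4-16\log H\ge\frac H2\ge\frac1{\alpha_0},
\]
so $\phi_{s'}$ is nonincreasing on $[\alpha_0,1]$ by Eq.~\eqref{eq:derivative}.
This proves the claim.
Since $N\alpha_0\in[N]$, we conclude that
\[
\psi(s')\le\frac{\max_{1\le m\le N\alpha_0}\phi_{s'}(m/N)}{1-1/H}
\le\frac{H^{16\alpha_0}}{1-1/H}\,\psi(s)
\le\frac{\exp(80\log^2H/H)}{1-1/H}\,\psi(s),
\]
and the last factor is $1+\order(\log^2H/H)$.
\end{proof}

\end{document}
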